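\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\SER}{\mathrm{SER}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator*{\plim}{plim}

\title{Error Exponents of Box-relaxation Decoders\\ on a Fixed Massive MIMO Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over an iid Gaussian channel, the symbol error rate (SER) of the box-relaxation optimization (BRO) decoder is known to converge to an explicit constant $p_*$. This limit does not say how often a block is decoded much worse on a link whose channel stays the same from block to block. In this paper we fix a typical channel realization, let only the data and the noise vary, and find the exact exponent of the probability that the SER deviates to a level $p$. The exponent is deterministic and is given by a scalar min-max formula. For every antenna ratio above $1/2$ and every SNR, the formula holds on an interval around $p_*$. At high SNR it holds for all $p$ up to a constant times $\log(\SNR)/\SNR^2$, and we show that this order cannot be improved. If the receive array is large enough relative to the total received SNR, it holds for all $p\in(0,1)$. The analysis rests on a second-moment computation for two transmissions that share one channel.
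\end{abstract}

\section{Introduction}

A receiver in a large multiple-input multiple-output (MIMO) system can rarely afford to search over all symbol vectors. A common substitute is to solve least squares over the convex hull of the constellation and round the result \cite{TRL}. Thrampoulidis, Xu and Hassibi \cite{TXH} found the limiting fraction of symbols that this decoder gets wrong. When an outer code follows the decoder, however, frames are lost only in the rare blocks where this fraction is unusually large. Under slow fading all blocks see the same channel, so the relevant probability is conditional on the channel. We compute its exponent.

\subsection{Problem formulation}

The receiver knows $A\in\R^{m\times n}$ and observes $y=Ax_0+z$. The entries of $A$ are iid $\Nn(0,1/n)$, those of $z$ are iid $\Nn(0,\sigma^2)$, and $x_0$ is uniform on $\{\pm1\}^n$. The three are independent. We put $\SNR=1/\sigma^2$ and $m=\lceil\delta n\rceil$, where $\delta>1/2$ is fixed throughout.

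\noindent\textbf{Box-relaxation decoder}. The BRO returns the signs of
\begin{equation}\label{eq:bro}
\hat x\in\arg\min_{x\in[-1,1]^n}\|y-Ax\|.
\end{equation}
Our results hold for any measurable choice of minimizer.

\noindent\textbf{Symbol error rate}. The SER is the fraction of indices with $\mathrm{sign}(\hat x_i)\ne x_{0,i}$. Let $\varphi$ and $Q$ be the standard normal density and tail function. Theorem II.1 of \cite{TXH} states that the SER converges in probability to $p_*:=Q(1/\tau_*)$, where $\tau_*$ minimizes the strictly convex function
\[
F(\tau)=\tau\Big(\delta-\frac12\Big)+\frac{\sigma^2}{\tau}+\Big(\tau+\frac4\tau\Big)Q\Big(\frac2\tau\Big)-2\varphi\Big(\frac2\tau\Big),\qquad \tau>0 .
\]

\noindent\textbf{Fixed-channel tail probability}. We study the random variable
\[
P_A(p):=\begin{cases}\Pro(\SER\ge p\mid A),&p\ge p_*,\\ \Pro(\SER\le p\mid A),&p<p_*.\end{cases}
\]

\subsection{Contribution and related work}

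We strengthen the limit theorem of \cite{TXH}, over its whole range of $\delta$ and $\SNR$, to the statement that $P_A(p)=e^{-nI(p)+o(n)}$ for typical $A$ and for $p$ near $p_*$, with $I$ explicit. At high SNR we locate, up to constants, the level at which this formula breaks down. For large receive arrays we prove it at every level.

The closest earlier refinement of \cite{TXH} is due to Hu and Lu \cite{HuLu}. They obtain a Poisson law for the number of errors when its mean is $O(\sqrt{\log n})$. For convex estimators more generally, typical behavior is understood for many non-Gaussian designs \cite{HanShen,GAK,TYR}, and exponential concentration is known for the Lasso \cite{MM}. Asgari, Montanari and Saeed \cite{AMS}, following \cite{MBB}, obtain large-deviation upper bounds for smooth empirical risk minimization from the Kac--Rice formula. Deviations of the optimal cost of a regression are computed in \cite{BCCV} by methods of statistical physics. All of these deviation results average over the design. A large deviation principle conditional on the data appears in \cite{CE}, for the different problem of a uniformly sampled interpolating classifier. We know of no earlier exact exponent for the BRO conditional on the channel.

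Several ingredients are borrowed. Working with the joint density of an estimator and its subgradient is the idea of Zhou \cite{Zhou}, and our channel-averaged calculation is of the kind made in \cite{MBB,AMS}. Upgrading a second-moment bound by concentration goes back to Frieze \cite{Frieze} and is standard for spin glasses at high temperature; see \cite{BS}. Stability without strong convexity is obtained by a restricted-eigenvalue argument, as in \cite{MM}. The main new work is the analysis of two transmissions through the same channel.

\subsection{Paper Organization}

Section \ref{sec:main} states the main theorem and treats high SNR. Section \ref{sec:all} extends the formula to all error levels. Section \ref{sec:proof} contains the main technical result and its proof, and Section \ref{sec:disc} describes what remains open. Auxiliary proofs are in the Appendix.

\section{The BRO Decoder on a Fixed Channel}\label{sec:main}

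\subsection{Precise error exponent}

For $p\in[0,1]$, $t>0$ and $0<\theta\le\eta$, let
\begin{gather*}
Z_0=\frac12+\frac\theta t\Big(\frac12-Q(t)\Big),\qquad
Z_1=\frac\theta t\big(Q(t)-Q(2t)\big)+e^{2(\eta^2-t^2)}Q(2\eta),\\
\Psi(p;t,\theta,\eta)=\delta\log\frac\theta t-\frac{\sigma^2}{2}(\eta^2-t^2)+p\log\frac p{Z_1}+(1-p)\log\frac{1-p}{Z_0},
\end{gather*}
with $0\log0=0$. Define
\begin{equation}\label{eq:I}
I(p):=\min_{t>0}\ \max_{0<\theta\le\eta}\ \Psi(p;t,\theta,\eta).
\end{equation}
We write $\plim$ for a limit in probability, and w.p.a.1 for ``with probability approaching one''.

\begin{thm}[Fixed-channel error exponent]\label{thm:main}
Fix $\delta>1/2$ and $\SNR>0$. The function $I$ is continuous and nonnegative, and it vanishes only at $p_*$. There is an open interval containing $p_*$ such that, for every $p$ in it,
\begin{equation}\label{eq:main}
\plim_{n\to\infty}\ \frac1n\log P_A(p)=-I(p).
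\end{equation}
\end{thm}

The proof is in Section \ref{sec:proof}. We first make three remarks.

\subsubsection{The limit of the SER}
By \eqref{eq:main} and bounded convergence, $\SER\to p_*$ in probability. Flipping the signs of columns of $A$ turns this into the same statement for any fixed $x_0$. Thus Theorem \ref{thm:main} contains the main theorem of \cite{TXH}.

\subsubsection{Frame errors}
Suppose the data are scrambled, so that $x_0$ is uniform, and an outer decoder succeeds exactly when there are fewer than $pn$ errors, with $p>p_*$. Then $P_A(p)$ is the frame error rate of the link. Wherever \eqref{eq:main} holds, all typical links have the same frame error exponent.

\subsubsection{Evaluating $I$}
The inner problem in \eqref{eq:I} is strictly concave in $(\log\theta,\eta)$. The outer one is a search over the compact interval
\[
T:=\big[\sqrt{\delta/(\sigma^2+4)},\ \sqrt\delta/\sigma\big].
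\]

\subsection{High-SNR regime}

At high SNR we can say how far the formula extends.

\begin{thm}[Range of validity]\label{thm:high}
For each $\delta>1/2$ there are constants $0<K_1<K_2$ such that the following hold whenever $\SNR\ge K_2$.

(a) The limit \eqref{eq:main} holds for all $0<p\le K_1\log(\SNR)/\SNR^2$.

(b) If $K_2\log(\SNR)/\SNR^2\le p\le K_1/\SNR$, then $\frac1n\log\E P_A(p)\to-I(p)$, but there is $\gamma>0$ such that $P_A(p)\le e^{-n(I(p)+\gamma)}$ w.p.a.1.
\end{thm}

By \cite[Thm.~II.2]{TXH}, $p_*\le Q(\sqrt{(\delta-1/2)\SNR})$. Part (a) therefore covers the whole lower tail, together with levels that exceed $p_*$ by a factor exponential in the SNR.

\subsection{Comparison to the channel average}

Under fast fading one would use the average $\E P_A(p)$. The proofs show that its exponent is $I(p)$ in all the ranges stated in this paper. Theorem \ref{thm:high} thus shows that slow and fast fading separate at $p\asymp\log(\SNR)/\SNR^2$.

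The proof of part (b) identifies the cause. The average is dominated by channels whose gain along the erroneous part of $\hat x-x_0$ is reduced by order $p\cdot\SNR$. A typical channel has no $pn$-sparse direction in which the gain is reduced by more than order $\sqrt{p\log(1/p)}$.

\section{Extension to All Error Levels}\label{sec:all}

With a large receive array there is no such separation.

\begin{thm}[Large receive arrays]\label{thm:all}
If $\delta\ge4$ and $\delta\cdot\SNR^2\le1/32$, then \eqref{eq:main} holds for every $p\in(0,1)$.
\end{thm}

A common scaling in massive MIMO lowers the transmit power as antennas are added, so that $\delta\cdot\SNR$ stays fixed. Whatever its value, the theorem applies once $\delta\ge\max\{4,\,32(\delta\cdot\SNR)^2\}$.

\section{Proof of Main Result}\label{sec:proof}

The letters $C$ and $\gamma$ denote positive constants that do not depend on $n$. The sign $\doteq$ means equality up to a factor between $n^{-C}$ and $n^C$. We write $o_\eps$ for a quantity that tends to zero when first $n\to\infty$ and then $\eps\to0$, with $\delta,\sigma,p$ fixed. Throughout, $G$ is a standard normal variable, $|\cdot|$ is the Frobenius norm on small matrices, and $\mathcal W_2$ is the quadratic Wasserstein distance.

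\subsection{Main technical result}

To obtain uniform constants, we consider sequences of pairs $(\sigma,p)$ with $p\in(0,1)$. The limit $n\to\infty$ is always taken first, at a fixed pair. There are three cases:
\begin{itemize}
\item[(A)] $\sigma$ is fixed and $p\to p_*$;
\item[(B)] $\sigma\to0$ and $p/(\sigma^4\log(1/\sigma))\to0$;
\item[(C)] $\sigma$ and $p$ are fixed, $\delta\ge4$ and $\delta/\sigma^4\le1/32$.
\end{itemize}

\begin{thm}[Fixed-channel lower bound]\label{thm:tech}
In each case, every pair far enough along the sequence has the following property. For every $\eps>0$, w.p.a.1,
\[
\Pro(|\SER-p|\le\eps\mid A)\ge e^{-n(I(p)+\eps)} .
\]
\end{thm}

We now set up the notation used in the proofs. Let
\[
W=\hat x-x_0,\qquad r=z-AW,\qquad V=A^Tr,\qquad \rho=\|r\|/\sqrt n .
\]
If $r=0$, the origin is in the convex hull of $z$ and the $n$ signed columns $x_{0,i}A_i$. By Wendel's theorem \cite{Wendel}, the latter event has probability $\Pro(\mathrm{Bin}(n,\frac12)\ge m)$. Hence
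\begin{equation}\label{eq:wendel}
\Pro(r=0)\le e^{-2(\delta-1/2)^2n},\qquad\text{and}\qquad \Pro(r=0)=0\ \text{ if }\delta>1 .
\end{equation}
If $r\neq0$, put $\eb=r/\|r\|$ and $H=\sqrt nA^T\eb=V/\rho$. Remove the signs by setting $w_i=-x_{0,i}W_i\in[0,2]$ and $h_i=-x_{0,i}H_i$. Optimality in \eqref{eq:bro} means that $h_i\le0$ if $w_i=0$, $h_i=0$ if $0<w_i<2$, and $h_i\ge0$ if $w_i=2$. So $u=w+h$ encodes both vectors:
\[
w_i=\min\{\max\{u_i,0\},2\},\qquad h_i=u_i-w_i .
\]
We use the same convention for scalar $u$. Let $S=\{i:0<u_i<2\}$, $k=|S|$, $B=\{i:u_i>1\}$, and
\[
a=\|w\|^2/n,\qquad b=\|h\|^2/n,\qquad c=w^Th/n,\qquad s^2=\sigma^2+a .
\]
Almost surely on $\{r\ne0\}$, fewer than $m$ columns are orthogonal to $r$, and they are linearly independent. The minimizer is then unique and $k<m$. Given $A$, a value $u_i\in\{0,1,2\}$ confines $z$ to finitely many hyperplanes. We may therefore ignore these values, and $\SER=|B|/n$.

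The numbers $Z_0$ and $Z_1$ are the integrals over $\{u<1\}$ and $\{u>1\}$ of
\[
\omega(u)=\theta^{\ind{0<u<2}}\,\varphi(h)\,e^{-t^2w^2/2-\eta wh}.
\]
Let $\nu$ have density $(1-p)\omega/Z_0$ on $\{u<1\}$ and $p\,\omega/Z_1$ on $\{u>1\}$. Let $\bar\kappa,\bar a,\bar b,\bar c$ be the $\nu$-means of $\ind{0<u<2},w^2,h^2,wh$. Let $\nu_j$ be the density on $\R^n$ obtained by choosing $B$ uniformly of size $j$, and then drawing the coordinates independently from $\omega/Z_1$ on $B$ and from $\omega/Z_0$ off $B$. Under either of these two scalar laws,
\begin{equation}\label{eq:dom}
\big\|(tw\ind{u<1},\,h)\big\|\ \text{ is stochastically dominated by }|G| .
\end{equation}
Indeed, on each of the four intervals cut out by $0,1,2$, this norm is either zero or has a half-normal density times a nonincreasing function.

Write $\bar\Psi(p,t)$ for the inner maximum in \eqref{eq:I}, and call an optimal triple $(t,\theta,\eta)$ a \emph{saddle} at $p$. The next two lemmas are proved in Appendix \ref{app:scalar}.

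\begin{lem}[Properties of $I$]\label{lem:saddle}
(a) The inner maximizer is unique and continuous in $(p,t)$. Saddles exist. Each has $t\in T$ and $\bar\rho:=(\delta-\bar\kappa)/\theta\ge0$, and satisfies
\begin{equation}\label{eq:kkt}
t^2(\sigma^2+\bar a)=\delta,\qquad \bar\rho+\bar c=\sigma^2\eta,\qquad(\eta-\theta)\bar\rho=0 .
\end{equation}

(b) $I$ is continuous and nonnegative, and its only zero is $p_*$.

(c) If a local minimizer of $I$ on $[0,1]$ has a saddle with $\bar\kappa<\delta$, then it equals $p_*$.
\end{lem}

\begin{lem}[Small exponents]\label{lem:small}
Consider a sequence of pairs $(\sigma,p)$, $p\in[0,1]$, in which $\sigma$ is fixed or tends to $0$. Put $t_\infty=1/\tau_*$ or $t_\infty=\infty$ respectively, and $\hat w=\min\{\max\{G,0\},2t_\infty\}$.

(a) If $\sigma\to0$ and $p/\sigma^2\to0$, then $I(p)\to0$.

(b) If $I(p)\to0$, then for any choice of saddles the $\nu$-law of $(tw,h)$ converges in $\mathcal W_2$ to that of $(\hat w,G-\hat w)$, and
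\[
t\to t_\infty,\qquad \theta/t\to1,\qquad \bar\kappa\to\kappa:=\tfrac12-Q(2t_\infty),\qquad \sigma^2t^2\to v:=\delta-\E\hat w^2>0 .
\]
\end{lem}

\subsection{Proof of Theorems \ref{thm:main}, \ref{thm:high}(a) and \ref{thm:all}}\label{sec:deduce}

In Section \ref{sec:first} we show that, uniformly in $j$,
\begin{equation}\label{eq:upper}
\Pro(r\ne0,\ |B|=j)\le n^Ce^{-nI(j/n)} .
\end{equation}
Far enough along a sequence of any of the three types, two facts hold. First, $\Pro(r=0)\le e^{-n(I(p)+\gamma)}$. Second, every saddle at a level $q$ with $I(q)\le I(p)$ has $\bar\kappa<\delta$. In case (C) both are immediate. In the other cases $I(p)\to0$, and they follow from \eqref{eq:wendel} and Lemma \ref{lem:small}(b).

By Lemma \ref{lem:saddle}(c), $p$ is then the only minimizer of $I$ on the tail $[p,1]$ or $[0,p]$ that defines $P_A(p)$. Thus
\begin{equation}\label{eq:mean}
\E P_A(p)\le n^Ce^{-nI(p)},
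\end{equation}
and Markov's inequality gives the upper bound in \eqref{eq:main}.

Since the sequences are arbitrary, this bound and Theorem \ref{thm:tech} hold on ranges of the forms claimed. Otherwise the exceptions would form a sequence of type (A) or (B). Shrink the first two ranges slightly. For the lower bound in \eqref{eq:main}, apply Theorem \ref{thm:tech} at a level $q$ in the interior of the tail, let $q\to p$, and use the continuity of $I$. \hfill$\square$

\subsection{The Kac--Rice formula}

Let $\mathcal Z$ be a $C^1$ Gaussian field from an open subset of $\R^D$ to $\R^D$. Suppose that each $\mathcal Z(\xi)$ has a density $f_\xi$, and that almost surely no zero of $\mathcal Z$ is degenerate. If the vector $Y$ is jointly Gaussian with $\mathcal Z$ and $\Phi\ge0$ is measurable, then \cite[Thms.~6.2 and 6.4]{AW}
\[
\E\sum_{\xi:\,\mathcal Z(\xi)=0}\Phi(\xi,Y)=\int\E\big[\,|\det\nabla\mathcal Z(\xi)|\,\Phi(\xi,Y)\ \big|\ \mathcal Z(\xi)=0\big]f_\xi(0)\,d\xi .
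\]

We apply this to one transmission, and to two independent transmissions through the same $A$. Primes refer to the second. Their \emph{overlaps} are
\[
g=\eb^T\eb',\qquad R=\begin{pmatrix}\alpha&c_1\\c_2&\beta\end{pmatrix}=\frac1n\begin{pmatrix}W^TW'&W^TH'\\H^TW'&H^TH'\end{pmatrix}.
\]

\begin{lem}[One and two transmissions]\label{lem:KR}
Condition on the transmitted vectors.

(a) On $\{r\ne0\}$ the pair $(u,\rho)$ has a density $f$. It is supported on $d:=m-k\ge1$, where
\[
f(u,\rho)\doteq\Big(\frac{\delta}{es^2}\Big)^{\delta n/2}\frac{n^d\rho^{d-1}}{(d-1)!}\,e^{-n(\rho+c)^2/(2\sigma^2)}\prod_{i=1}^n\varphi(h_i).
\]

(b) Given $(u,\rho,\eb)$, we have $A=\eb H^T/\sqrt n+A_\perp$. The law of $A_\perp$ has a density of second moment at most $n^C$ with respect to the Gaussian law whose rows, in an orthonormal basis of $\eb^\perp$, are iid $\Nn\big(0,\frac1n(\mathrm{Id}-WW^T/(ns^2))\big)$.

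(c) Where $|g|<1$, $k,k'\le m-2$ and $b,b'\le2$, the density of $(u,\rho,u',\rho',g)$ is at most
\[
n^Cf(u,\rho)f(u',\rho')(1-g^2)^{-7/2}e^{n\Delta(g,R)},
\]
with
\begin{align}
\Delta(g,R)={}&-\frac\delta2\log\Big(1-\frac{\alpha^2}{s^2s'^2}\Big)+\frac{\delta-1}2\log(1-g^2)\notag\\
&+\frac{g\beta-g^2(b+b')/2}{1-g^2}-\frac{(c_1-gc)^2+(c_2-gc')^2}{2\sigma^2(1-g^2)} .\label{eq:Delta}
\end{align}
\end{lem}

\begin{proof}
Take $q\in\{1,2\}$ transmissions, and for each fix a face of the box with $k<m$. Use the field $(W_S,r)\mapsto(z-AW-r,\ A_S^Tr)$, with one copy per transmission, on the set where the residuals are linearly independent. There the field has a density. Each copy has absolute Jacobian $\det(A_S^TA_S)$, which is almost surely positive.

Collect the vectors $\eb,W,H$ as the columns of $\mathbf U,\mathbf W,\mathbf H$, and let $\Gamma=\mathbf U^T\mathbf U$. We have $dr=n^{m/2}\rho^{m-1}d\rho\,d\eb$ and $A_S^Tr=\rho H_S$. So the joint density of the triples $(u,\rho,\eb)$ is
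\begin{equation}\label{eq:KR}
\varphi_\Gamma(\mathbf H)\ \E\Big[\prod n^{m/2}\rho^{m-k-1}\det(A_S^TA_S)\,\varphi_\sigma(AW+\sqrt n\rho\,\eb)\ \Big|\ \sqrt nA^T\mathbf U=\mathbf H\Big].
\end{equation}
The product runs over the transmissions, $\varphi_\Gamma$ is the density of $n$ iid $\Nn(0,\Gamma)$ rows, and $\varphi_\sigma$ is the density of $z$. Any nonnegative function of $A$ may be inserted in the expectation.

Under the conditioning, $A=\mathbf U\Gamma^{-1}\mathbf H^T/\sqrt n+A_\perp$, where $A_\perp$ has $m-q$ independent Gaussian rows in a basis of $\mathbf U^\perp$. With $\mathbf C=\mathbf H^T\mathbf W/n$,
\[
\sum\|AW+\sqrt n\rho\,\eb\|^2=n\operatorname{tr}(\mathbf C^T\Gamma^{-1}\mathbf C)+n\sum(\rho^2+2\rho c)+\|A_\perp\mathbf W\|_F^2 .
\]
The weight $\exp(-\|A_\perp\mathbf W\|_F^2/(2\sigma^2))$ has mean $\det(\mathrm{Id}+\mathbf W^T\mathbf W/(n\sigma^2))^{-(m-q)/2}$. It changes the row covariance of $A_\perp$ to $\Sigma/n$, where $\Sigma=(\mathrm{Id}+\mathbf W\mathbf W^T/(n\sigma^2))^{-1}$. The eigenvalues of $\Sigma_{SS}$ lie in $[\gamma,1]$, and at most $q$ of them differ from $1$.

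For $q=1$ we have $H_S=0$. Then $\det(A_S^TA_S)$ is $n^{-k}\det\Sigma_{SS}$ times a product of independent variables $\chi^2_{m-1},\dots,\chi^2_{m-k}$. Its mean is $\doteq M_k:=n^{-k}(m-1)!/(d-1)!$. Since $\E(\chi_i^2)^2=i(i+2)$, its second moment is at most $n^CM_k^2$. This gives (b). Integrating \eqref{eq:KR} over the sphere, whose area is $2\pi^{m/2}/(m/2-1)!$, and using Stirling's formula gives (a).

For $q=2$, we have $A_S^TA_S=(A_\perp)_S^T(A_\perp)_S+\xi\xi^T$ with $\xi=H'_S/\sqrt{n(1-g^2)}$. Whiten by $\Sigma_{SS}$ and rotate $\xi$ to a coordinate axis. Up to the factor $\det\Sigma_{SS}$, the determinant becomes a Wishart determinant of order $k$ plus at most $C\|\xi\|^2$ times one of order $k-1$. By Cauchy--Schwarz, the product of the two Jacobians has mean at most $n^C(1-g^2)^{-2}M_kM_{k'}$.

It remains to divide by the two single-transmission densities. For independent uniform directions, $g$ has density $\doteq(1-g^2)^{(m-3)/2}$. The factor $\varphi_\Gamma$ contributes $(1-g^2)^{-n/2}$ and the third term of $\Delta$. The mean of the weight contributes the first term. The last term comes from
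\[
\operatorname{tr}(\mathbf C^T\Gamma^{-1}\mathbf C)=c^2+c'^2+\frac{(c_1-gc)^2+(c_2-gc')^2}{1-g^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:tech}}

\subsubsection{Strategy}
We isolate an event that carries the averaged probability of $\SER\approx p$, and bound the second moment of its probability given $A$. This shows that the channels satisfying the lower bound are not exponentially rare. A typical channel is then close to one of them, and stability of the decoder transfers the bound.

\subsubsection{The first moment}\label{sec:first}
Let $\psi_d$ be the Gamma density with shape $d$ and rate $n\theta$. Multiply and divide by $\prod_i\omega(u_i)$ in Lemma \ref{lem:KR}(a), and complete the square. On $\{|B|=j\}$, uniformly for $(t,\theta,\eta)$ in compact sets, we get
\begin{equation}\label{eq:tilt}
f(u,\rho)\doteq\nu_j(u)\,\psi_d(\rho)\,\exp\big(-n[\Psi(j/n;t,\theta,\eta)+D_1-D_2]\big),
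\end{equation}
where
\[
D_1=(\eta-\theta)\rho+\frac{(\rho+c-\sigma^2\eta)^2}{2\sigma^2}\ge0,\qquad
D_2=\frac\delta2\Big(\frac{t^2s^2}\delta-1-\log\frac{t^2s^2}\delta\Big).
\]
Place a grid of spacing $1/n$ in $T$. Assign each $u$ to the grid point $t$ nearest to $\sqrt\delta/s\in T$, so that $nD_2\le C$. For this $t$, use the maximizing $(\theta,\eta)$. Integrating \eqref{eq:tilt} shows that the grid point contributes at most $n^Ce^{-n\bar\Psi(j/n,t)}$. Summing over the grid proves \eqref{eq:upper}.

From now on fix a saddle at $p$. As noted in Section \ref{sec:deduce}, we may assume $\bar\kappa<\delta$. Put $j=\lceil pn\rceil$ and
\[
\Ec=\Big\{r\ne0,\ \ |B|=j,\ \ |\rho-\bar\rho|\le\eps,\ \ \mathcal W_2\big(\text{empirical law of }u,\ \nu\big)\le\eps\Big\}.
\]
Since $\nu$ has no atoms, on $\Ec$ the vector $(k/n,a,b,c)$ is within $o_\eps$ of $(\bar\kappa,\bar a,\bar b,\bar c)$. So $D_1$ and $D_2$ are $o_\eps$, by \eqref{eq:kkt}. By the law of large numbers, the mass of $\Ec$ under $\nu_j\psi_d$ tends to one. Also $\psi_d\le n\theta$. Therefore
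\begin{equation}\label{eq:first}
\Pro(\Ec)\ge e^{-n(I(p)+o_\eps)},\qquad\text{and}\qquad f(u,\rho)\le\nu_j(u)e^{-n(I(p)-o_\eps)}\ \text{ on }\Ec .
\end{equation}

Let $\tilde\Pro$ be the law under which $u,u'\sim\nu_j$ and the uniform vectors $x_0,x_0'$ are all independent. By \eqref{eq:dom}, $\bar b\le1$, so Lemma \ref{lem:KR}(c) applies on $\Ec\cap\Ec'$. For any set $\mathcal O$ of overlaps with $|g|<1$,
\begin{equation}\label{eq:second}
\Pro\big(\Ec\cap\Ec',\ (g,R)\in\mathcal O\big)\le e^{-2n(I(p)-o_\eps)}\ \tilde\E\int\ind{(g,R)\in\mathcal O}(1-g^2)^{-7/2}e^{n\Delta(g,R)}\,dg .
\end{equation}
The expectation is restricted to $u,u'$ that satisfy the conditions in $\Ec$. We will show that it is at most $e^{no_\eps}$, by covering the overlaps with finitely many cells of diameter $\eps$ and bounding each cell.

\subsubsection{The second moment in case (C)}
Here $m\ge n+2$, so $|g|<1$ almost surely. We have $s^2s'^2-\alpha^2\ge\sigma^4$ and $|\beta|\le(b+b')/2\le1+o_\eps$. The first term of \eqref{eq:Delta} is thus at most $\delta\alpha^2/(2\sigma^4)\le\alpha^2/64$, and the third is at most $|g\beta|$. Since $\delta-1\ge3$,
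\[
(1-g^2)^{-7/2}e^{n\Delta}\le Ce^{n(\alpha^2/64+|g\beta|-3g^2/2)}\le Ce^{n(\alpha^2/64+\beta^2/6)} .
\]
Hoeffding's inequality for the signs gives $\tilde\Pro(|\alpha|\ge x)\le2e^{-nx^2/32}$. By \eqref{eq:dom}, given $B$ and $B'$ we have $\tilde\E e^{\lambda H_iH_i'}\le(1-\lambda^2)^{-1/2}$. Taking $\lambda=x/2$ gives $\tilde\Pro(|\beta|\ge x)\le2e^{-nx^2/3}$ for $x\le1.2$.

The probability of a cell is at most the geometric mean of these two bounds, which is $e^{-n(\alpha^2/64+\beta^2/6-o_\eps)}$. Hence
\begin{equation}\label{eq:C}
\Pro(\Ec\cap\Ec')\le e^{-2n(I(p)-o_\eps)} .
\end{equation}

\subsubsection{Small overlaps in cases (A) and (B)}
The function $\Delta$ is unchanged when $W,W',\sigma$ are multiplied by $t$. In this step and the next we use the scaled overlap $R=\frac1n\sum_iX_iX_i'^T$, where $X_i=(tW_i,H_i)^T$.

In $\Delta$ we may replace the single-transmission statistics by their $\nu$-means, at a cost of $o_\eps$. By Lemma \ref{lem:small}, the resulting function converges along the sequence, with all derivatives, near the origin. It vanishes there to first order. The quadratic part of its limit is
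\[
\Delta_2(g,R)=\frac{\alpha^2}{2\delta}-\Big(\frac{\delta-1}2+\hat b\Big)g^2+g\beta-\frac{(c_1-g\hat c)^2+(c_2-g\hat c)^2}{2v},
\]
where $\hat b=\E(G-\hat w)^2$ and $\hat c=\E[\hat w(G-\hat w)]$. Let $\hat X$ be $(\hat w,G-\hat w)^T$ times an independent uniform sign, let $\hat X'$ be an independent copy, and define the positive definite quadratic form
\[
\Lambda(R)=\max_{\Xi\in\R^{2\times2}}\Big\{\langle\Xi,R\rangle-\tfrac12\E(\hat X^T\Xi\hat X')^2\Big\}.
\]

\begin{lem}[Zero overlap is a strict local maximum]\label{lem:hess}
The form $\Delta_2(g,R)-\Lambda(R)$ is negative definite.
\end{lem}

\begin{proof}
Put $\hat a=\E\hat w^2$. Then $\hat a+2\hat c+\hat b=1$, $v=\delta-\hat a$, and $\hat a+\hat c=\E[G\hat w]=\kappa$ by Gaussian integration by parts. In $\Lambda$, choose the $\Xi$ that represents $gGG'+\chi(\hat wG'+G\hat w')+\lambda\hat w\hat w'$. For this choice,
\begin{align*}
\langle\Xi,R\rangle&=g\beta+(g+\chi)(c_1+c_2)+(g+2\chi+\lambda)\alpha,\\
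\E(\hat X^T\Xi\hat X')^2&=g^2+2\chi^2(\hat a+\kappa^2)+\lambda^2\hat a^2+4g\chi\kappa+2g\lambda\kappa^2+4\chi\lambda\hat a\kappa .
\end{align*}
Substitute these and complete the squares in $c_1,c_2$. For all real $\chi,\lambda$,
\begin{align*}
\Delta_2-\Lambda\le{}&\frac{(\delta g-\alpha)^2}{2\delta}+2\chi(\delta g-\alpha)+\chi^2(\delta+\kappa^2)+\lambda(g\kappa^2-\alpha+2\chi\hat a\kappa)+\frac{\lambda^2\hat a^2}2\\
&-\frac1{2v}\sum_{i=1}^2\big(c_i-g\hat c+v(g+\chi)\big)^2 .
\end{align*}
Note that $\kappa^2<\delta$. There are three possibilities.

If $\alpha\ne\delta g$, take $\lambda=0$ and $\chi=(\alpha-\delta g)/(\delta+\kappa^2)$. The first line becomes $(\delta g-\alpha)^2\big(\frac1{2\delta}-\frac1{\delta+\kappa^2}\big)<0$.

If $\alpha=\delta g\ne0$, take $\chi=0$ and a small $\lambda$ with the sign of $g$. The first line is again negative.

If $\alpha=g=0$, then $\Delta_2\le0$, and $\Lambda(R)>0$ unless $R=0$.
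\end{proof}

Fix $\mu\in(0,1)$ and $\gamma_0>0$ such that $\Delta_2-(1-\mu)\Lambda\le-2\gamma_0(g^2+|R|^2)$.

In case (B) the erroneous coordinates of $X$ have size of order $t\to\infty$ and must be treated separately. There we put $X_i^\circ=(tW_i\ind{i\notin B},H_i)^T$. In case (A) we put $X_i^\circ=X_i$. Let $R^\circ$ be the overlap of $X^\circ$ and $X^{\circ\prime}$, and let $R^\bullet=R-R^\circ$. In case (B) we have $pt^2\to0$. So in both cases Cauchy--Schwarz shows that $R^\bullet\to0$ uniformly on $\Ec\cap\Ec'$ along the sequence.

The law $\nu_j$ is $\nu^{\otimes n}$ conditioned on an event of probability at least $n^{-C}$. Under $\nu^{\otimes n}$ the $X_i^\circ$ are iid and symmetric, they are uniformly sub-Gaussian by \eqref{eq:dom}, and their covariance tends to that of $\hat X$. Apply Chernoff's bound with the $\Xi$ that attains $\Lambda(R_0)$, and Taylor-expand both the log-moment generating function and $\Delta$. We obtain $\eps_1>0$ such that, far along the sequence,
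\begin{align}
\tilde\Pro(|R^\circ-R_0|\le\eps)&\le e^{-n(\Lambda(R_0)-\gamma_0|R_0|^2-o_\eps)},\label{eq:Ro}\\
\Delta(g,R_0+R_1)&\le\Delta_2(g,R_0)+\gamma_0(g^2+|R_0|^2)+C_1|R_1|^2\label{eq:taylor}
\end{align}
whenever $|g|,|R_0|,|R_1|\le3\eps_1$. The constants $\eps_1$ and $C_1$ do not change along the sequence.

We claim that
\begin{equation}\label{eq:Rb}
\tilde\Pro(|R^\bullet|\ge x)\le n^Ce^{-nLx^2}\quad\text{for all }x>0,\qquad\text{with }L\to\infty\text{ along the sequence.}
\end{equation}
In case (A), $R^\bullet=0$. In case (B), it consists of two cross terms and the single entry $R^{\bullet\bullet}=\frac{t^2}n\sum_{i\in B\cap B'}W_iW_i'$.

For a cross term $\frac1n\sum_{i\in B}tW_iX_i^{\circ\prime}$, condition on the first transmission and on $B'$. By \eqref{eq:dom}, each entry exceeds $x$ in absolute value with probability at most $2e^{-n^2x^2/(8t^2j)}$. This suffices because $pt^2\to0$. The other cross term is symmetric.

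For the remaining entry, $|R^{\bullet\bullet}|\le4t^2j/n$. With iid coordinates, one summand $W_iW_i'\ind{i\in B\cap B'}$ has log-moment generating function at most $p^2(\cosh4\lambda-1)$. Let $\ell=\log(1+1/p)$. For $0\le x\le1$,
\[
\cosh(x\ell)-1\le x^2(\cosh\ell-1)=\frac{x^2}{2p(1+p)}\le\frac{x^2\ell}{2p}.
\]
Chernoff's bound with $\lambda=x\ell/4$ gives $\tilde\Pro(|R^{\bullet\bullet}|\ge4t^2px)\le n^Ce^{-np\ell x^2/2}$. This is a bound of the form \eqref{eq:Rb} with coefficient $\ell/(32pt^4)$. The coefficient tends to infinity in case (B), because $t^4\le\delta^2/\sigma^4$ and eventually $\ell\ge\log(1/\sigma)$. The claim follows.

Let $\mathcal O$ be the set where $g$ and all entries of $R$ are at most $\eps_1$ in absolute value. Bound the probability of a cell around $(R_0,R_1)$ by \eqref{eq:Ro} to the power $1-\mu$ times \eqref{eq:Rb} to the power $\mu$. By \eqref{eq:taylor} and the choice of $\gamma_0$, the cell contributes at most $\exp(n[(C_1-\mu L)|R_1|^2+o_\eps])$ to the expectation in \eqref{eq:second}. Once $\mu L\ge C_1$,
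\begin{equation}\label{eq:near}
\Pro\big(\Ec\cap\Ec',\ (g,R)\in\mathcal O\big)\le e^{-2n(I(p)-o_\eps)} .
\end{equation}

\subsubsection{Large overlaps in cases (A) and (B)}
These are excluded by symmetry and the following lemma, which is proved in Appendix \ref{app:stab}. Put $\delta_1=\delta/2+1/4\in(1/2,\delta)$. A subscript $J$ on a vector means that its entries outside $J$ are set to zero.

\begin{lem}[Stability]\label{lem:stab}
For large $n$ there is a set $\Ac$ of matrices with $\Pro(A\notin\Ac)\le e^{-n}$ and the following property. Let $A\in\Ac$ and $t,M>0$. Let $(W,r,V)$ come from the data $(A,x_0,z)$, and assume
\[
t(\|W\|+\|r\|)\le M\sqrt n,\qquad\#\{i:t|V_i|<1/M\}\le\delta_1n .
\]
Let $(\check W,\check r,\check V)$ come from any minimizer for the data $(\check A,\check x_0,\check z)$, and put $J=\{i:x_{0,i}\ne\check x_{0,i}\}$. If $\|A-\check A\|\le\zeta\le\zeta_0$ and $t(\|z-\check z\|+\|W_J\|+\|V_J\|)\le\zeta\sqrt n$, then
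\[
t\big(\|W-\check W\|+\|r-\check r\|+\|V-\check V\|\big)\le C\sqrt{\zeta n}.
\]
Here $C$ and $\zeta_0>0$ depend only on $\delta$ and $M$.
\end{lem}

We have $tV=t\rho H$, and Lemma \ref{lem:small} gives $t\bar\rho\to\delta-\kappa>0$. The limit law of $h$ has mass $\kappa<\delta_1$ at zero. So, far along the sequence and for small $\eps$, the first two hypotheses hold on $\Ec$ with one fixed $M$. The $\mathcal W_2$ convergence also gives, for each $\zeta$, a fixed $\zeta_1>0$ such that $t(\|W_J\|+\|V_J\|)\le\zeta\sqrt n/2$ on $\Ec$ whenever $|J|\le\zeta_1n$.

Fix $A\in\Ac$, a second transmission in $\Ec'$, and one of the five overlaps. Let $\Ec_+$ and $\Ec_-$ be the sets of $(x_0,z)$ in $\Ec$ on which this overlap is above $\eps_1$ and below $-\eps_1$, respectively. The map $(x_0,z)\mapsto(-x_0,-z)$ preserves $(u,\rho)$ and reverses $W,H,\eb$. So the two sets have equal probability given $A$.

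Since $t\rho$ is bounded below, Lemma \ref{lem:stab} also controls the changes in $\eb$ and $H$. As $t\sigma\le\sqrt\delta$, the two sets are therefore at distance at least $\zeta_2\sqrt n$ in the metric $|J|/\sqrt n+\|z-\check z\|/\sigma$, for a fixed $\zeta_2>0$.

By bounded differences and Gaussian concentration \cite{Ledoux}, a function $\Phi$ that is $1$-Lipschitz in this metric satisfies $\E e^{\lambda(\Phi-\E\Phi)}\le e^{5\lambda^2/8}$. Taking for $\Phi$ the distance to $\Ec_+$ gives $\Pro(\Ec_+\mid A)\Pro(\Ec_-\mid A)\le e^{-\zeta_2^2n/5}$. Hence
\begin{equation}\label{eq:far}
\Pro\big(A\in\Ac,\ \Ec\cap\Ec',\ (g,R)\notin\mathcal O\big)\le10e^{-\zeta_2^2n/10}.
\end{equation}
Since $I(p)\to0$, this is at most $e^{-2nI(p)}$ far along the sequence.

\subsubsection{Completing the proof}
Let $Y=\Pro(\Ec\mid A)$ in case (C), and $Y=\Pro(\Ec\mid A)\ind{A\in\Ac}$ in the other cases, where we may assume $I(p)<1$. By \eqref{eq:first}, $\E Y\ge e^{-n(I(p)+o_\eps)}$. By \eqref{eq:C}, or by \eqref{eq:near} and \eqref{eq:far}, $\E Y^2\le e^{-2n(I(p)-o_\eps)}$. The Paley--Zygmund inequality shows that
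\[
\mathcal S=\{A\in\Ac:\ Y\ge\E Y/2\}
\]
has probability at least $e^{-no_\eps}$.

By Gaussian isoperimetry \cite{Ledoux}, if a set has standard Gaussian measure at least $e^{-x^2/2}$, then its $(x+x')$-neighborhood has measure at least $1-e^{-x'^2/2}$. Apply this to $\sqrt n\,\mathcal S$. W.p.a.1, a fresh channel $\check A$ lies within Frobenius distance $o_\eps$ of some $A\in\mathcal S$.

Take any $(x_0,z)$ for which $\Ec$ holds under $A$, and use the same $(x_0,z)$ with $\check A$. Lemma \ref{lem:stab} applies with $J=\emptyset$. In case (C) its counting hypothesis is automatic, since $\delta_1>1$. It gives $\|W-\check W\|\le o_\eps\sqrt n$. Since $\nu$ has no atom at $1$, the SER under $\check A$ is within $o_\eps$ of $p$. Thus, w.p.a.1,
\[
\Pro(|\SER-p|\le o_\eps\mid\check A)\ge\Pro(\Ec\mid A)\ge e^{-n(I(p)+o_\eps)}.
\]
As $\eps$ is arbitrarily small, Theorem \ref{thm:tech} follows. \hfill$\square$

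\section{Discussion and Future Work}\label{sec:disc}

We have found the exponent with which the SER of the BRO deviates from its limit on a typical fixed channel. The result has three limitations. First, the interval in Theorem \ref{thm:main} and the constants in Theorem \ref{thm:high} are not explicit. Second, in the range of Theorem \ref{thm:high}(b) we show that the decay is faster than $e^{-nI(p)}$, but we do not determine its rate. The mechanism resembles the freezing transition of the random energy model \cite{Derrida}. Third, the proof uses the random signs of $x_0$ and the Gaussian law of $A$. It does not give the exponent when both the channel and the data are fixed, or when the channel is not Gaussian.

\appendix

\subsection{Supplementary proof for Section \ref{sec:main}: Theorem \ref{thm:high}(b)}

It suffices to treat the pairs far along a sequence with $\sigma\to0$, $p/\sigma^2\to0$ and $p/(\sigma^4\log(1/\sigma))\to\infty$. Then $p>p_*$, and $I(p)\to0$ by Lemma \ref{lem:small}(a). As in Section \ref{sec:deduce}, the event $r=0$ is negligible, $p$ is the only minimizer of $I$ on $[p,1]$, and \eqref{eq:mean} holds. Together with \eqref{eq:first}, this gives $\frac1n\log\E P_A(p)\to-I(p)$.

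Call an event \emph{rare} if its probability is at most $e^{-n(I(p)+\gamma)}$ for some $\gamma>0$. We first show that $\{\SER\ge p\}$ is contained, up to a rare event, in
\[
\mathcal D=\{r\ne0,\ \ pn\le|B|\le2pn,\ \ s^2\le C_2\sigma^2,\ \ c\le4p\},\qquad C_2=3\delta/(\delta-\tfrac12).
\]
By \eqref{eq:upper}, levels $|B|/n\ge p+\eps$ are rare for each $\eps>0$. For the other levels, return to the grid in Section \ref{sec:first}. By Lemma \ref{lem:small}(b), every saddle at $p$ has $\sigma^2t^2$ close to $\delta-\frac12$. By continuity of $\bar\Psi$, for small $\eps$ the grid points with $\sigma^2t^2\le\frac12(\delta-\frac12)$ contribute a rare event. All other grid points have $s^2\le C_2\sigma^2$. Finally, $c\le\frac2n\sum_{i\in B}|h_i|$. By \eqref{eq:dom}, the event $c>4p$ has exponentially small $\nu_j$-probability, uniformly over the grid. So it is rare, by \eqref{eq:tilt}.

Now condition on $(x_0,u,\rho,\eb)$ in $\mathcal D$, and let $a_B=\|W_B\|^2/n\ge p$. Under the Gaussian law in Lemma \ref{lem:KR}(b),
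\[
\frac{\|AW_B\|^2}{\|W_B\|^2}\ \overset{d}{=}\ \frac{c^2}{a_B}+\Big(1-\frac{a_B}{s^2}\Big)\frac{\chi^2_{m-1}}n .
\]
Here $c^2/a_B\le16p$ and $a_B/s^2\ge p/(C_2\sigma^2)$. For small $\sigma$, the ratio is thus at most $\delta-\delta p/(2C_2\sigma^2)$, except with probability $e^{-\gamma n}$. By Cauchy--Schwarz and Lemma \ref{lem:KR}(b), the same holds under the true conditional law, with a smaller $\gamma$.

For a fixed set of $l$ columns of $A$, the least singular value is below $\sqrt\delta-\sqrt{l/n}-x$ with probability at most $e^{-nx^2/2}$ \cite[Thm.~II.13]{DS}. A union bound gives $C_3$, depending only on $\delta$, such that w.p.a.1 the channel lies in
\[
\mathcal G=\Big\{A:\ \|A\xi\|^2\ge\big(\delta-C_3\sqrt{p\log(1/p)}\big)\|\xi\|^2\ \text{ for all $\xi$ with at most $2pn$ nonzero entries}\Big\}.
\]
Along our sequence, $\sqrt{p\log(1/p)}=o(p/\sigma^2)$. Hence $\mathcal D\cap\{A\in\mathcal G\}$ is rare, and so $\E[P_A(p)\ind{A\in\mathcal G}]\le e^{-n(I(p)+\gamma)}$. Markov's inequality finishes the proof. \hfill$\square$

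\subsection{Supplementary proofs for Section \ref{sec:proof}}

\subsubsection{The scalar problem}\label{app:scalar}
We prove the two lemmas on the function $I$.

\begin{proof}[Proof of Lemma \ref{lem:saddle}]
(a) As functions of $(\log\theta,\eta)$, both $\log Z_0$ and $\log Z_1$ are log-Laplace transforms. They are convex, and strictly so in $\log\theta$. Hence $\Psi$ is strictly concave on the convex set $\log\theta\le\log\eta$.

For $t$ in a compact set, $Z_0\ge1/2$ and $Z_1\ge\gamma/(1+\eta)$. So $\Psi\le\delta\log\theta-\sigma^2\eta^2/2+\log(1+\eta)+C$. The maximizer therefore exists, is unique, stays in a compact set, and is continuous in $(p,t)$.

Differentiating under the integrals gives
\[
\partial_\theta\Psi=(\delta-\bar\kappa)/\theta,\qquad\partial_\eta\Psi=\bar c-\sigma^2\eta,\qquad\partial_t\Psi=t(\sigma^2+\bar a)-\delta/t .
\]
The optimality conditions in $(\theta,\eta)$ are thus $\bar\rho\ge0$ and the last two equations of \eqref{eq:kkt}. By the envelope theorem, $\partial_t\bar\Psi=\partial_t\Psi$ at the maximizer. Since $0\le\bar a\le4$, this derivative is negative to the left of $T$ and positive to its right. So the minimum over $t$ is attained in $T$, and the first equation of \eqref{eq:kkt} holds there.

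(b) Continuity follows from (a). Writing $\KL$ for the binary relative entropy, we have
\begin{equation}\label{eq:KL}
\bar\Psi(p,t)\ge\Psi(p;t,t,t)=\KL(p\,\|\,Q(t))\ge0 .
\end{equation}
So $I(p)=0$ exactly when, for some $t$, $p=Q(t)$ and $(t,t)$ is the inner maximizer. At $p=Q(t)$ and $\theta=\eta=t$, we have $\bar\kappa=\frac12-Q(2t)<\delta$ and $\bar c=2\varphi(2t)-4tQ(2t)$. The optimality condition reduces to $\delta-\bar\kappa+t\bar c-\sigma^2t^2=0$. Its left side is $F'(1/t)$, so it holds exactly when $t=1/\tau_*$.

(c) Let $p$ be the local minimizer. Since $\bar\rho>0$, we have $\eta=\theta$. The point $p$ also minimizes $\bar\Psi(\cdot,t)$ locally. This function is $p\log p+(1-p)\log(1-p)$ plus a Lipschitz function, so $0<p<1$. The envelope theorem gives $p/Z_1=(1-p)/Z_0$, that is, $\nu=\omega/(Z_0+Z_1)$.

Integration by parts gives
\[
\int_0^2t^2w^2\omega\,du=\int_0^2\omega\,du-2\theta\varphi(2t),\qquad\int_2^\infty(h+2\theta)\,\omega\,du=\varphi(2t).
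\]
It follows that $t^2\bar a+\theta\bar c=\bar\kappa+4(t^2-\theta^2)\nu(u>2)$. On the other hand, \eqref{eq:kkt} gives $t^2\bar a+\theta\bar c=\bar\kappa-\sigma^2(t^2-\theta^2)$. Hence $\theta=t$. Then $Z_0+Z_1=1$ and $I(p)=0$, so $p=p_*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
We use the variables $\zeta=\theta/t$ and $\zeta'=\eta/t$. Suppose that $t\to\infty$, $pt^2\to0$ and $\sigma^2t^2\to v_0$. For $(\zeta,\zeta')$ in compact sets, $|\log Z_1|\le Ct^2$. So, locally uniformly,
\begin{equation}\label{eq:limit}
\Psi\to\delta\log\zeta-\frac{v_0}2(\zeta'^2-1)-\log\frac{1+\zeta}2 .
\end{equation}
Recall also that if concave functions converge locally uniformly to a limit with a unique maximizer, then their maxima and maximizers converge.

(a) Take $\sigma^2t^2=\delta-\frac12$. The limit \eqref{eq:limit} is then uniquely maximized over $\zeta\le\zeta'$ at $(1,1)$, with value $0$. Hence $0\le I(p)\le\bar\Psi(p,t)\to0$.

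(b) Since $t\in T$, it is bounded below and $\sigma^2t^2\le\delta$. Pass to a subsequence with $t\to t_0\in(0,\infty]$ and $\sigma^2t^2\to v_0$. By \eqref{eq:KL}, $\KL(p\,\|\,Q(t))\to0$. Thus $p\to Q(t_0)$, and $pt^2\to0$ if $t_0=\infty$.

In either case $\Psi$ converges locally uniformly in $(\zeta,\zeta')$. The limit vanishes at $(1,1)$, and it is nonpositive on $\zeta\le\zeta'$ because $I(p)\to0$. Its derivative along the diagonal must vanish at $(1,1)$, which gives
\[
v_0=\delta-\tfrac12+Q(2t_0)+t_0\big(2\varphi(2t_0)-4t_0Q(2t_0)\big)>0 .
\]
The last two terms are read as zero if $t_0=\infty$. If $\sigma$ is fixed, this equation says $F'(1/t_0)=0$. If $\sigma\to0$, then $v_0>0$ forces $t_0=\infty$. So $t_0=t_\infty$.

As $v_0>0$, the limit is strictly concave in $(\log\zeta,\zeta')$, and the maximizers tend to $(1,1)$. The convergence of the law of $(tw,h)$ and of $\bar\kappa$ now follows from the form of $\omega$. When $t_\infty=\infty$, the set $\{u>1\}$ contributes at most $p(4t^2+1)\to0$ to the second moment. Finally, \eqref{eq:kkt} gives $v_0=\delta-\E\hat w^2$.
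\end{proof}

\subsubsection{Proof of Lemma \ref{lem:stab}}\label{app:stab}
Let $\delta_2=(\delta_1+\delta)/2$. Let $\Ac$ consist of the matrices with $\|A\|\le C_0$ and $\|A\xi\|\ge\|\xi\|/C_0$ for all $\xi$ with at most $\delta_2n$ nonzero entries.

To choose $C_0$, first take $C_4$ with $\Pro(\|A\|>C_4)\le e^{-2n}$. For small $x$, the sparse unit vectors have an $(x/C_4)$-net of at most $2^n(3C_4/x)^{\delta_2n}$ points. Each point satisfies $\Pro(\|A\xi\|\le2x)\le(Cx)^m$. Since $\delta_2<\delta$, the union bound is at most $e^{-2n}$ for small $x$. Take $C_0=\max\{C_4,1/x\}$.

For $A\in\Ac$, every set $S_1$ with $|S_1|\le\delta_1n$, and every $\xi\in\R^n$,
\begin{equation}\label{eq:RE}
\|\xi\|\le C\big(\|A\xi\|+\|\xi_{S_1^c}\|_1/\sqrt n\big).
\end{equation}
To see this, add to $S_1$ the $\lfloor(\delta_2-\delta_1)n\rfloor$ largest remaining entries of $\xi$, or all of them if there are fewer. What is left has Euclidean norm at most $C\|\xi_{S_1^c}\|_1/\sqrt n$, and the sparse part is controlled by the definition of $\Ac$.

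The rest of the argument does not use the side length of the box, so we may rescale to $t=1$. Put $\xi=W-\check W$. For $i\notin J$, optimality gives $V_i\xi_i\ge0$. Hence
\[
\sum_i|V_i\xi_i|\le V^T\xi+2\|V_J\|\|\xi\|\le\|r\|\|A\xi\|+2\zeta\sqrt n\|\xi\| .
\]
Apply \eqref{eq:RE} with $S_1=\{i:|V_i|<1/M\}$. For small $\zeta_0$ we obtain $\|\xi\|\le C\|A\xi\|$.

The zero error vector is feasible, so $\|\check r\|\le\|\check z\|\le C\sqrt n$ and $\|\check V\|\le C\sqrt n$. The vector $W-W_J$ is feasible for the second problem, so $\check V^T\xi\le\check V^TW_J\le C\zeta n$. Also $V^T\xi\ge-\|V_J\|\|\xi\|$. Together these give
\[
(V-\check V)^T\xi\ge-C\zeta(n+\|\xi\|^2).
\]
On the other hand, the identities
\[
r-\check r=z-\check z-A\xi-(A-\check A)\check W,\qquad V-\check V=A^T(r-\check r)+(A-\check A)^T\check r
\]
give $(V-\check V)^T\xi\le-\|A\xi\|^2+C\zeta(n+\|\xi\|^2)$. Therefore $\|\xi\|^2\le C\|A\xi\|^2\le C\zeta(n+\|\xi\|^2)$, and so $\|\xi\|\le C\sqrt{\zeta n}$ for small $\zeta_0$. The same two identities then bound $r-\check r$ and $V-\check V$. \hfill$\square$

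\end{document}
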